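\documentclass[paper=a4,DIV13,captions=tableabove]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Om}{\Omega}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp Bounds for the Boundary of the Active Set in Optimal Control Problems with Pointwise Tracking}
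\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We study the box-constrained Poisson control problem that tracks the state at $N$ points of a convex
polygon or polyhedron, and ask how large the boundary of the active set can be. We prove that its
length or area is at most $CN$. The constant is independent of the target values, the control
bounds, the cost parameter and the mutual distances of the points. In two dimensions it depends only
on the domain. In three dimensions it also depends on a lower bound for the distance of the points
to the boundary. Corresponding bounds hold for the total variation of the optimal control and for
the volume of the cut mesh cells, and examples show that the order $N$ is attained. The main step is
an area bound for the zero set of a real analytic function to which $N$ arbitrary point charges have
been added.

\section{Introduction}

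We examine the geometry of the solution $\bar q$ of the following problem:
\begin{subequations}\label{eq:P}
\begin{equation}
  \text{Minimize }\ \frac12\sum_{i=1}^N(u(x_i)-\xi_i)^2+\frac\alpha2\norm{q}_{L^2(\Om)}^2
\end{equation}
subject to
\begin{equation}
  -\Delta u=q\ \text{ in }\Om,\qquad u=0\ \text{ on }\partial\Om,\qquad a\le q\le b\ \text{ a.e.\ in }\Om.
\end{equation}
\end{subequations}
The domain $\Om\subset\R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, the points
$x_i\in\Om$ are distinct, $\xi_i\in\R$, $\alpha>0$, and $a<b$ are real. For $d=3$ we fix
$\eta\in(0,1]$ and assume throughout that
\begin{equation}\label{eq:eta}
  \dist(x_i,\partial\Om)\ge\eta\qquad(i=1,\dots,N).
\end{equation}
The optimal control is continuous, and our object is the boundary of its active set,
\[
  \Gamma=\Om\cap\bigl(\partial\{\bar q=a\}\cup\partial\{\bar q=b\}\bigr).
\]

Finite element methods for~\eqref{eq:P} are analyzed in~\cite{BDE,AOS,BMV}; see~\cite{OQS} for a
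recent nonlinear variant. The post-processing estimate of Behringer, Meidner and
Vexler~\cite[Theorem~7.11]{BMV} assumes, following Meyer and R\"osch~\cite{MR}, that the cells cut
by $\Gamma$ have total volume $\mathcal O(h)$. In support of this, \cite[Remark~7.6]{BMV} suggests
that $\Gamma$ should be rectifiable. Rectifiability for each set of data would say nothing about the
size of $\Gamma$, however. The adjoint state has a singularity of either sign at each tracking
point, these singularities can cluster and cancel to high order, and the Lipschitz constant of
$\bar q$ is not bounded uniformly in the data. We therefore ask how large $\Gamma$ can be made with
$N$ tracking points. With constants that depend only on $\Om$ and, for $d=3$, on $\eta$, the answer
is as follows.

\begin{itemize}
\item\emph{Free boundary:} We have $\HH^{d-1}(\Gamma)\le CN$, where $\HH^{d-1}$ is the Hausdorff
  measure. In fact every level set of a nonzero combination of $N$ Green's functions obeys this
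  bound, see Theorems~\ref{thm:2d} and~\ref{thm:3d}.
\item\emph{Control and mesh:} We have $\norm{\nabla\bar q}_{L^1(\Om)}\le CN(b-a)$, and on every
  triangulation of size $h$ the cut cells have volume at most $CNh$, see
  Theorem~\ref{thm:control}.
\item\emph{Sharpness:} For every $N\ge2$ and all $\alpha,a,b$, there are points and targets for which
  the order $N$ is attained in these estimates, see Theorem~\ref{thm:sharp}.
\end{itemize}

\begin{table}[htb]
\centering
\caption{Area of level sets in a fixed bounded region of $\R^3$. The number $\kappa$ measures the
logarithmic growth of the regular part.}\label{tab}
\begin{tabular}{llc}
\toprule
& Function & Bound\\
\midrule
Known results & harmonic function, no charges \cite{DF} & $C(1+\kappa)$\\
              & $N$ charges, no regular part \cite{BKLNZ,Duan,Oli} & $CN$\\
\midrule
This paper & $N$ charges plus an analytic function (Theorem~\ref{thm:aux}) & $C(N+\kappa)$\\
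           & $N$ Green's functions, under~\eqref{eq:eta} (Theorem~\ref{thm:3d}) & $CN$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the closest earlier results. Donnelly and Fefferman~\cite{DF} bound the zero
set of a harmonic function by its doubling index; see~\cite{LMNN,ZZ} for versions at the boundary.
For the free-space potential of $N$ charges, Oliveira~\cite{Oli} and Duan~\cite{Duan} recently proved
the conjecture of Gabrielov, Novikov and Shapiro~\cite{GNS} that a nonconstant restriction to a line
has at most $2N-1$ critical points. Binyamini, Kiro, Logunov, Novikov and Zakharov~\cite{BKLNZ} also
obtained linear bounds on lines. Crofton's formula turns these counts into an area bound. They apply
to finite sums of charges, and hence to the Green's function of a ball, but they do not cover the
regular part of the Green's function of a polyhedron. We do not use them.

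In the plane, a conformal map reduces the problem to rational functions. The argument then combines
Crofton's formula, as for lemniscates~\cite{EH}, with a Carleson measure estimate in the spirit
of~\cite{GGJ}. The substance of the paper is the case $d=3$. As in~\cite{DF}, we count zeros through
the growth of a holomorphic extension. Here the obstacle is that the extension branches on a complex
cone through each charge. We remove nearby charges by first order operators along complex null
lines, where they act as Laguerre's classical polar derivatives. Removing terms one at a time by such
operators is familiar from Rolle-type arguments and from Nazarov's proof of Tur\'an's
lemma~\cite{Naz}. We then put the charges back on finer and finer scales, and show that the mean
growth in an imaginary direction increases only by a summable amount.

Section~\ref{sec:cont} recalls the optimality system and some facts on harmonic functions.
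Section~\ref{sec:psh} provides estimates for plurisubharmonic functions, and Section~\ref{sec:aux}
treats point charges on an analytic background. Green's functions are considered in
Section~\ref{sec:green}. The last two sections contain the upper and lower bounds for the control
problem.

\section{Continuous Problem}\label{sec:cont}

Let $G$ be the Dirichlet Green's function of $\Om$. A control $\bar q$ with state $\bar u$
solves~\eqref{eq:P} if and only if
\begin{equation}\label{eq:opt}
  \bar q=P_{[a,b]}(-z/\alpha),\qquad z=\sum_{i=1}^N\lambda_iG(\cdot,x_i),\qquad
  \lambda_i=\bar u(x_i)-\xi_i,
\end{equation}
where $P_{[a,b]}$ is the projection onto $[a,b]$. The solution is unique, Lipschitz continuous, and
constant near each $x_i$ with $\lambda_i\ne0$; see~\cite[Section~2 and Lemma~6.1]{BMV}.

Every vector $\lambda\in\R^N$ occurs in~\eqref{eq:opt}. Indeed, given $\lambda$, we define $z$,
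$\bar q$ and $\bar u$ in this order and set $\xi_i=\bar u(x_i)-\lambda_i$. We must therefore study
the level sets
\[
  Z_t=\{x\in\Om: z(x)=t\},\qquad t\in\R,
\]
for arbitrary $\lambda\neq0$. Points with $\lambda_i=0$ are discarded, and poles do not belong to
$Z_t$.

We write $B(x,r)$ for real balls, $B_\C(y,r)$ for closed balls in $\C^3$, and use superscripts for
coordinates. The following known facts will be needed.

\begin{prop}\label{prop:harm}
Let $f\not\equiv0$ be harmonic in a neighborhood of $\overline{B(x,8r)}\subset\R^d$. Then the
following holds with absolute constants, where $d=3$ in (i)--(iii).
\begin{enumerate}[(i)]
\item $f$ extends holomorphically to $B_\C(x,r/2)$, with modulus at most $C\sup_{B(x,r)}\abs f$.
\item $\sup_{B(x,3r/2)}\abs f\le C(\sup_{B(x,r)}\abs f)^{1/2}(\sup_{B(x,4r)}\abs f)^{1/2}$.
\item $\HH^2(\{f=0\}\cap B(x,r))\le Cr^2\bigl(1+\ln(\int_{B(x,8r)}f^2/\int_{B(x,4r)}f^2)\bigr)$.
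\item If $f(x)=0$, then $\HH^{d-1}(\{f=0\}\cap B(x,r))\ge cr^{d-1}$.
\end{enumerate}
In (i) and (iv), harmonicity in $B(x,r)$ suffices.
\end{prop}
\begin{proof}
Part (i) follows from Poisson's formula. For (ii) and (iii) see~\cite[(6) and Lemma~6]{LMNN}; the
latter is due to~\cite{DF}. Part (iv) is the maximum principle for $d=2$, and Logunov's
theorem~\cite{Log} for $d=3$.
\end{proof}

\section{Estimates for Plurisubharmonic Functions}\label{sec:psh}

All plurisubharmonic functions $\Phi$ below have a continuous exponential. Maxima over compact
families of translates are then plurisubharmonic again. We set
\[
  \Phi^\delta(y)=\max_{B_\C(y,\delta)}\Phi,\qquad P_R=\{y\in\C^3:\max_k\abs{y^k}\le R\},\qquad
  Q_0=[-1,1]^3,
\]
and $\chi(x)=\prod_k(1-\abs{x^k})_+$ for $x\in\R^3$.

\begin{lemma}\label{lem:psh}
Let $\Phi\not\equiv-\infty$ be plurisubharmonic near $P_7$ with $\Phi\le0$ on $P_7$. Put
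$\norm\Phi=\int_{Q_0}\abs\Phi\,dx$ and let $0<\delta\le\frac14$. With absolute constants, we have
\begin{enumerate}[(i)]
\item $\norm\Phi\le C\abs{\Phi(y)}$ for all $y\in P_3$,
\item $\int_{Q_0}(\Phi^\delta-\Phi)\,dx\le C\delta\abs{\ln\delta}\norm\Phi$.
\end{enumerate}
Suppose also that $\Phi(\bar y)=\Phi(y)$. For a coordinate vector $e$ and $0<s'\le s\le\frac14$, let
\[
  X=\frac1s\int\chi(x)\bigl(\Phi(x+ise)-\Phi(x)\bigr)\,dx .
\]
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item We have
\[
  \frac1{s'}\int\chi(x)\Bigl(\max_{\abs\tau\le s'}\Phi^\delta(x+i\tau e)-\Phi(x)\Bigr)dx
  \le X+C\Bigl(\sqrt{s'/s}+s\abs{\ln s}+\frac{\delta}{s'}\abs{\ln\delta}\Bigr)\norm\Phi,
\]
where $\tau$ is real.
\item We have $-Cs\abs{\ln s}\norm\Phi\le X\le C\norm\Phi$. If $\Phi=\ln\abs f$ with $f$ holomorphic,
then
\[
  \pi\int_{e^\perp}\ \sum_{x\in x'+\R e,\ f(x)=0}\chi(x)\,dx'\le X+Cs\abs{\ln s}\norm\Phi.
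\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first work in one variable. Let $\varphi\le0$ be subharmonic on the closed disc $\abs t\le6$, and
let $k=\abs{\varphi(t_0)}<\infty$ for some $\abs{t_0}\le3$. The Riesz decomposition in this disc
writes $\varphi$ as the sum of a nonpositive Green potential and a nonpositive harmonic function.
Evaluating both at $t_0$ and using Harnack's inequality, we obtain
\begin{equation}\label{eq:riesz}
  \varphi(t)=\int\ln\abs{t-\omega}\,d\mu(\omega)+g(t),\qquad
  \mu(\C)+\norm{g}_{C^2(\{\abs t\le4\})}\le Ck,
\end{equation}
where $\mu$ is the Riesz measure restricted to $\abs\omega\le5$ and $g$ is harmonic. Hence
$\int_{-1}^1\abs\varphi\le Ck$. Applying this in the three variables successively gives (i). From now
on we choose $t_0\in[-1,1]$ with $k\le\int_{-1}^1\abs\varphi$.

By~\eqref{eq:riesz}, for $x\in[-1,1]$ and complex $\abs\tau\le\delta$,
\[
  \varphi(x+\tau)-\varphi(x)\le\int\ln\Bigl(1+\frac\delta{\abs{x-\omega}}\Bigr)d\mu(\omega)+Ck\delta.
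\]
The integral of the right-hand side over $[-1,1]$ is at most $Ck\delta\abs{\ln\delta}$. Now maximize
$\Phi$ over discs of radius $\delta$ in one variable after the other. The intermediate functions are
plurisubharmonic and lie between $\Phi$ and $0$, and the last one dominates $\Phi^\delta$. This proves
(ii). The argument uses $\Phi\le0$ only on $P_{6.5}$.

For (iii) and (iv), let $\varphi$ be the restriction of $\Phi$ to a complexified real line with
direction $e$, and write $\chi$ also for the restriction of $\chi$. Then $\varphi$, $\mu$ and $g$ are
invariant under conjugation. For real $x$ and $\tau$, this gives
\[
  \varphi(x+i\tau)-\varphi(x)=\frac12\int\ln\Bigl\lvert1+\frac{\tau^2}{(x-\omega)^2}\Bigr\rvert
  d\mu(\omega)+\mathcal O(k\tau^2).
\]
For $\abs\tau\le s'$ the integrand is at most $\ln(1+s'^2/\abs{x-\omega}^2)$. With
$\beta=\abs{\Im\omega}$, we have
\begin{align*}
  \frac1{2s}\int_\R\ln\Bigl\lvert1+\frac{s^2}{(x-\omega)^2}\Bigr\rvert dx&=\pi\Bigl(1-\frac\beta s\Bigr)_+,\\
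  \frac1{2s'}\int_\R\ln\Bigl(1+\frac{s'^2}{\abs{x-\omega}^2}\Bigr)dx
  &=\pi\frac{\sqrt{s'^2+\beta^2}-\beta}{s'}\le\pi\min\Bigl(1,\frac{s'}{2\beta}\Bigr).
\end{align*}
Inserting the weight $\chi(x)$ in these integrals multiplies them by $\chi(\Re\omega)$, up to an error
$\mathcal O(s\abs{\ln s})$. To see this, use
$\abs{\chi(x)-\chi(\Re\omega)}\le\min(1,\abs{x-\Re\omega})$ and split the integrals at
$\abs{x-\omega}=2s$ and $\abs{x-\omega}=2s'$, respectively. In particular,
\[
  \frac1s\int\chi\,(\varphi(x+is)-\varphi(x))\,dx
  =\pi\int\chi(\Re\omega)\Bigl(1-\frac\beta s\Bigr)_+d\mu+\mathcal O(ks\abs{\ln s}).
\]
Integration over the lines yields (iv), because $\mu$ has mass at least one at each zero of $f$.

Distinguishing $\beta\le\sqrt{ss'}$ and $\beta>\sqrt{ss'}$, we find
$\min(1,s'/(2\beta))\le(1-\beta/s)_++\sqrt{s'/s}$. This proves (iii) with $\Phi$ in place of
$\Phi^\delta$. The remaining difference is estimated by (ii), applied to the plurisubharmonic
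function $y\mapsto\max_{\abs\tau\le s'}\Phi(y+i\tau e)$.
\end{proof}

For $D\subset\R^3$, let $D_\rho$ be the open $\rho$-neighborhood of $D$ in $\C^3$.

\begin{lemma}\label{lem:chain}
Let $D$ be bounded and convex, $0<r\le\rho/100$, and let $\Phi\le0$ be plurisubharmonic in
$D_{\rho/2}$. For real points $c,c'\in D_{\rho/4}$ and $y\in c+P_{3r}$, the mean of $\abs\Phi$ over
$c'+rQ_0$ is at most $C(D,\rho,r)\abs{\Phi(y)}$.
\end{lemma}
\begin{proof}
For $c'=c$ this is Lemma~\ref{lem:psh}(i). If $\abs{c'-c}\le2r$, then $c+rQ_0\subset c'+P_{3r}$, so the
estimate can be iterated along the segment from $c$ to $c'$.
\end{proof}

\section{Zero Sets of an Auxiliary Potential}\label{sec:aux}

Let $D\subset\R^3$ be bounded, open and convex, and let $0<\rho\le1$. Let $w$ be holomorphic in
$D_\rho$ and real at real points. We assume that, for some $M>0$ and $\kappa\ge0$,
\begin{equation}\label{eq:w}
  \sup_{D_\rho}\abs{\nabla w}\le M,\qquad\sup_D\abs{\nabla w}\ge e^{-\kappa}M .
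\end{equation}
For $N\ge1$, arbitrary points $x_i\in D$ and arbitrary $\lambda_i\in\R$, we consider
\begin{equation}\label{eq:W}
  W(x)=w(x)+\sum_{i=1}^N\frac{\lambda_i}{\abs{x-x_i}} .
\end{equation}
In this section constants depend only on $D$ and $\rho$, and we normalize $M=1$.

\subsection{Removal of Charges}

We use the bilinear product $y\cdot y'=\sum_ky^ky'^k$ and the Hermitian product
$\langle y,y'\rangle=y\cdot\overline{y'}$. The unit null vectors form the set
\[
  \NN=\{\zeta\in\C^3:\zeta\cdot\zeta=0,\ \abs\zeta=1\}.
\]
For a unit vector $e\in\C^3$, let $\NN_e=\{\zeta\in\NN:\abs{\langle e,\zeta\rangle}^2\ge\frac25\}$.

\begin{lemma}\label{lem:null}
We have $\max_\NN\abs{\langle e,\zeta\rangle}^2\ge\frac12$. Every homogeneous polynomial $F$ of degree
$n$ satisfies $\max_\NN\abs F\le C^n\max_{\NN_e}\abs F$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
After multiplication by a unimodular number, $e=\beta_1f_1+i\beta_2f_2$ with real orthonormal
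$f_1,f_2$ and $\beta_1,\beta_2\ge0$. The vector $\zeta=(f_1+if_2)/\sqrt2$ gives the first claim. The map
\[
  \zeta(\sigma)=2^{-1/2}\bigl(\sigma_1^2-\sigma_2^2,\ i(\sigma_1^2+\sigma_2^2),\ 2\sigma_1\sigma_2\bigr)
\]
sends the unit sphere of $\C^2$ onto $\NN$. Since $\frac12>\frac25$, the polynomial $F(\zeta(\sigma))$ of
degree $2n$ is bounded by $C^n\max_{\NN_e}\abs F$ on a ball of fixed radius centered on that sphere.
Enlarging the ball by a factor $R$ increases the maximum at most by $R^{2n}$.
\end{proof}

Let $p_0=1$ and $p_i(y)=(y-x_i)\cdot(y-x_i)$ for $1\le i\le N$. The index $0$ serves to remove
additive constants. For $\zeta\in\NN$, the derivative $\partial=\zeta\cdot\nabla$ satisfies
$\partial^2p_i=0$. For $\gamma>0$ we define
\[
  \DD_i^\gamma f=\frac{p_i}\gamma\,\partial f+(\partial p_i)f .
\]
Then $\DD_i^\gamma p_i^{-\gamma}=0$, and the expression
\[
  \DD_i^{\gamma+1}\DD_k^\gamma f=\frac{p_ip_k}{\gamma(\gamma+1)}\partial^2f
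  +\frac{\partial(p_ip_k)}{\gamma}\partial f+(\partial p_i)(\partial p_k)f
\]
is symmetric in $i$ and $k$. For $A=\{i_1,\dots,i_n\}\subset\{0,\dots,N\}$, the operator
\[
  L_A=\DD_{i_n}^{n-1/2}\cdots\DD_{i_2}^{3/2}\DD_{i_1}^{1/2},\qquad L_\emptyset=\mathrm{id},
\]
is therefore independent of the ordering of $A$. Putting $i$ first shows that $L_Ap_i^{-1/2}=0$ for
each $i\in A$. We set
\[
  W_A(y,\zeta)=L_A\Bigl(w+\sum_{1\le i\le N,\ i\notin A}\lambda_ip_i^{-1/2}\Bigr)(y),\qquad
  \Phi_A(y)=\ln\max_{\zeta\in\NN}\abs{W_A(y,\zeta)} .
\]
These functions are defined at the points of $D_\rho$ where $\Re p_i>0$ for all $i\notin A$, using the
principal root. The function $W_A$ is holomorphic in $y$ and is a homogeneous polynomial of degree
$\abs A$ in $\zeta$. Hence $\Phi_A$ is plurisubharmonic. Moreover, $\Phi_A(\bar y)=\Phi_A(y)$ and
$\Phi_\emptyset=\ln\abs W$.

The next lemma compares $\Phi_A$ for two sets of removed charges. Its error term does not depend on
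the charges or on their mutual distances.

\begin{lemma}\label{lem:comp}
Let $A'\subset A$, $0<\delta\le\frac12$ and $B_\C(y,2\delta)\subset D_\rho$. Suppose that
\begin{equation}\label{eq:far}
  \abs{\Re y'-x_i}\ge2\max(\abs{\Im y'},\delta)\qquad
  \text{for }y'\in B_\C(y,2\delta),\ 1\le i\le N,\ i\notin A'.
\end{equation}
Then, with $E=C\abs A\abs{\ln\delta}$,
\begin{align}
  \Phi_A(y)&\le\Phi_{A'}^\delta(y)+E,\label{eq:up}\\
  \Phi_{A'}^{5\delta/4}(y)&\le\max\bigl(\Phi_{A'}^\delta(y),\Phi_A^{2\delta}(y)\bigr)+E.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
We may assume $A\setminus A'=\{i_1,\dots,i_m\}$ with $m\ge1$. Let $n=\abs A$,
$\gamma_k=\abs{A'}+k-\frac12$, and
\[
  f_0=W_{A'}(\cdot,\zeta),\qquad f_k=\DD_{i_k}^{\gamma_k}f_{k-1}.
\]
Then $f_m=W_A(\cdot,\zeta)$. To bound $f_k$ at the center of a ball of radius $\delta'\le\delta$, we
apply Cauchy's estimate $k$ times and shrink the radius by $\delta'/k$ each time. Since $p_i$ and
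$\partial p_i$ are bounded and $\gamma_l\ge l/2$, the $l$-th step costs a factor $Ck/(l\delta')$.
Using $k^k/k!\le e^k$, we get
\begin{equation}\label{eq:cauchy}
  \abs{f_k(y')}\le(C/\delta')^k\max_{B_\C(y',\delta')}\abs{f_0}.
\end{equation}
This proves~\eqref{eq:up}. Only the holomorphy of $f_0$ has been used so far.

For~\eqref{eq:down}, let $y'=y+\tau e$ with $\abs e=1$ and $0\le\tau\le5\delta/4$, and let
$\zeta\in\NN_e$. The point $y''=y'-\tau\langle e,\zeta\rangle\zeta$ satisfies
$\abs{y''-y}^2\le\frac35\tau^2\le\frac{15}{16}\delta^2$. Hence
$B_\C(y'',\delta/40)\subset B_\C(y,\delta)$. The segment from $y''$ to $y'$ is parallel to $\zeta$, has
length at most $5\delta/4$, and lies in $B_\C(y,2\delta)$. On it, \eqref{eq:far} gives
$\abs{p_i}\ge\delta^2$ and $\abs{\partial p_i}\le2\abs{p_i}/\delta$ for all $i\in A\setminus A'$.
From
\[
  \partial f_{k-1}=\frac{\gamma_k}{p_{i_k}}\bigl(f_k-(\partial p_{i_k})f_{k-1}\bigr)
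\]
we see that $g_k=\delta^{-k}f_k$ satisfies
$\abs{\partial g_{k-1}}\le(2n/\delta)(\abs{g_k}+\abs{g_{k-1}})$. We apply Gronwall's lemma to
$\max_{k<m}\abs{g_k}$, with $g_m$ as the source term, and bound the initial values at $y''$
by~\eqref{eq:cauchy}. This gives
\[
  \abs{W_{A'}(y',\zeta)}\le(C/\delta^2)^n\bigl(\exp\Phi_{A'}^\delta(y)+\exp\Phi_A^{2\delta}(y)\bigr).
\]
Lemma~\ref{lem:null} extends this bound from $\NN_e$ to $\NN$.
\end{proof}

\subsection{Estimate on the Coarsest Scale}

We now remove all charges and show that the resulting function is not too small.

\begin{lemma}\label{lem:top}
Let $\Psi=\Phi_{\{0,\dots,N\}}$. Then $\Psi\le CN$ in $D_{\rho/2}$, and $\Psi(x)\ge-C(N+\kappa)$ at some
real point $x\in D_{\rho/4}$.
\end{lemma}

\begin{proof}
For $A\ni0$, let $\Psi_A=\ln\max_\NN\abs{L_Aw}$, so that $\Psi=\Psi_{\{0,\dots,N\}}$.
Estimate~\eqref{eq:cauchy} with $f_0=L_{\{0\}}w=2\partial w$ gives $\Psi_A\le C_0N$ in $D_{\rho/2}$. Call
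$A$ \emph{good} if $\Psi_A\ge-C(N+\kappa)$ at some real point of $D_{\rho/4}$. The set $\{0\}$ is good
by~\eqref{eq:w} and Lemma~\ref{lem:null}.

Let $\varepsilon=\rho/2000$ and cover $D$ by a fixed number of balls $B(c,\varepsilon)$ with $c\in D$.
It suffices to prove the following: if $A'$ is good and $A$ is obtained by adding indices of points
from one such ball, then $A$ is good with a larger constant.

Let $e_1$ be the first coordinate vector. Lemma~\ref{lem:chain}, applied to $\Psi_{A'}-C_0N$ with
$r=\varepsilon/2$, gives a point $y\in B(c+20\varepsilon e_1,\varepsilon)$ with
$\Psi_{A'}(y)\ge-C(N+\kappa)$. For $\zeta\in\NN_{e_1}$ and $i\in A\setminus A'$, we have
\[
  p_i(y+t\zeta)=\beta_i(t-t_i),\qquad\abs{\beta_i}=2\abs{\zeta\cdot(y-x_i)}\ge16\varepsilon,\qquad
  \abs{t_i}\le\frac{(22\varepsilon)^2}{16\varepsilon}\le31\varepsilon .
\]
If $f$ is holomorphic on the disc $\abs t\le31\varepsilon$ of this line and $g=\DD_i^\gamma f$, then
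\[
  f(t)=\frac1{\beta_i}\int_0^1\gamma\sigma^{\gamma-1}g\bigl(t_i+\sigma(t-t_i)\bigr)\,d\sigma .
\]
Thus $\max\abs f\le(16\varepsilon)^{-1}\max\abs g$ on the disc. We apply this for each
$i\in A\setminus A'$ and then use Lemma~\ref{lem:null}. We obtain a point
$\tilde y\in B_\C(c,52\varepsilon)$ with $\Psi_A(\tilde y)\ge\Psi_{A'}(y)-CN$. Lemma~\ref{lem:chain} with
$r=20\varepsilon$ now shows that $A$ is good.
\end{proof}

\subsection{Passage to Finer Scales}

Let $r_0\le\rho/100$ be a sufficiently small constant and $r_{j+1}=r_j^2$. The cubes of level $j$ are
the sets $Q=c+r_jQ_0$ with $c\in r_j\mathbb Z^3$ and $\dist(c,D)\le4r_j$. The functions
$\chi_Q(x)=\chi((x-c)/r_j)$ have sum at most one. Their sum equals one within distance $2r_j$ of $D$,
and hence on all cubes of level $j+1$. We put
\[
  A_Q=\{0,\dots,N\}\quad(j=0),\qquad A_Q=\{1\le i\le N:\abs{x_i-c}\le50r_j\}\quad(j\ge1),
\]
and $\Phi_Q=\Phi_{A_Q}$. On $c+P_{8r_j}\subset D_{\rho/2}$ we have
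$\abs{\Re y-x_i}\ge36r_j\ge2\abs{\Im y}$ for $i\notin A_Q$, so $\Phi_Q$ is plurisubharmonic there. On
each level,
\begin{equation}\label{eq:count}
  \sum_Q\abs{A_Q}\le CN.
\end{equation}
If a cube $Q'$ of level $j+1$ meets a cube $Q$ of level $j$, then $A_{Q'}\subset A_Q$. By
Lemma~\ref{lem:top}, \eqref{eq:up} and the identity theorem, no $\Phi_Q$ is identically $-\infty$.

Fix a coordinate vector $e$. Let $M_Q$ be the maximum of $\Phi_Q$ on $c+P_{7r_j}$, let
$s_j=r_j^{9/8}$, and define, summing over the cubes of level $j$,
\[
  Y_j=\frac1{r_j}\sum_Q\int_Q(M_Q-\Phi_Q)\,dx,\qquad
  X_j=\frac1{s_j}\sum_Q\int\chi_Q(x)\bigl(\Phi_Q(x+is_je)-\Phi_Q(x)\bigr)dx .
\]
We apply Lemma~\ref{lem:psh} to $\Phi_Q-M_Q$ after rescaling. Under this rescaling, the contributions
of $Q$ to $Y_j$ and $X_j$ are $r_j^2\norm\Phi$ and $r_j^2X$, with $s=r_j^{1/8}$. In particular, they
are finite. Lemmas~\ref{lem:top}, \ref{lem:chain} and~\ref{lem:psh}(iv) give
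\begin{equation}\label{eq:start}
  X_0\le CY_0\le C(N+\kappa).
\end{equation}

The quantity $Y_j$ may grow with $j$, but it enters the recursion for $X_j$ only with a small factor.

\begin{lemma}\label{lem:rec}
For all $j\ge0$,
\begin{align}
  Y_{j+1}&\le C\abs{\ln r_j}(Y_j+N),\label{eq:Y}\\
  X_{j+1}&\le X_j+Cr_j^{1/8}\abs{\ln r_j}(Y_j+Y_{j+1}+N).\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Write $r=r_j$, $r'=r^2$, $s'=s_{j+1}=r^{9/4}$ and $\delta=r^{5/2}$. Let $Q$ and $Q'=c'+r'Q_0$ have levels
$j$ and $j+1$, and let $x\in Q\cap Q'$ and $y\in c'+P_{7r'}$. Lemma~\ref{lem:comp} applies to
$A_{Q'}\subset A_Q$ at all points of the segment $[x,y]$. Let $S$ be the maximum of $\Phi_Q^{2\delta}$ on
this segment. We move from $x$ to $y$ in $n\le1+4\abs{y-x}/\delta$ steps of length at most $\delta/4$.
Repeated use of~\eqref{eq:down} gives
\[
  \Phi_{Q'}(y)\le\max(\Phi_{Q'}^\delta(x),S)+nE .
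\]
We have $S\ge\Phi_Q(x)$ and, by~\eqref{eq:up}, $\Phi_{Q'}^\delta(x)\ge\Phi_Q(x)-E$. For almost all $x$,
it follows that
\begin{equation}\label{eq:key}
  \Phi_{Q'}(y)-\Phi_{Q'}(x)\le\bigl(\Phi_{Q'}^\delta-\Phi_{Q'}\bigr)(x)+\bigl(S-\Phi_Q(x)\bigr)
  +C\abs{A_Q}\abs{\ln r}\Bigl(1+\frac{\abs{y-x}}\delta\Bigr).
\end{equation}
All three terms on the right are nonnegative, and the second one has coefficient exactly one.

First choose $y$ with $\Phi_{Q'}(y)=M_{Q'}$. Then $\abs{y-x}\le14r'$ and $S\le\Phi_Q^{15r'}(x)$. We
integrate~\eqref{eq:key}, sum over the cubes, which have bounded overlap, and divide by $r'$.
Lemma~\ref{lem:psh}(ii) and~\eqref{eq:count} yield
\[
  Y_{j+1}\le C\abs{\ln r}\Bigl(\frac\delta{r'}Y_{j+1}+Y_j+\frac{r^3}\delta N\Bigr).
\]
Here $\delta/r'=r^3/\delta=r^{1/2}$, and the constant in front of $Y_{j+1}$ is absolute. For small
$r_0$ this term is absorbed, which proves~\eqref{eq:Y}.

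Next choose $y=x+is'e$. We multiply~\eqref{eq:key} by $\chi_Q\chi_{Q'}/s'$, integrate, and sum over
$Q$ and $Q'$. The left-hand side becomes $X_{j+1}$. By Lemma~\ref{lem:psh}(ii), the first term
contributes at most $C(\delta/s')\abs{\ln r}Y_{j+1}$, where $\delta/s'=r^{1/4}$. For the second term we
use $\sum_{Q'}\chi_{Q'}\le1$ and Lemma~\ref{lem:psh}(iii). The rescaled values of $s$, $s'$ and
$2\delta$ are $r^{1/8}$, $r^{5/4}$ and $2r^{3/2}$, so its contribution is at most
\[
  X_j+C\bigl(r^{9/16}+r^{1/8}\abs{\ln r}+r^{1/4}\abs{\ln r}\bigr)Y_j .
\]
The third term contributes at most $CN\abs{\ln r}\,r^3/\delta$. This proves~\eqref{eq:X}.
\end{proof}

\begin{theorem}\label{thm:aux}
Let $W$ be given by~\eqref{eq:W}, with $x_i\in D$ and $w$ satisfying~\eqref{eq:w}. Then
\[
  \HH^2\bigl(\{x\in D\setminus\{x_1,\dots,x_N\}:W(x)=0\}\bigr)\le C(N+\kappa)
\]
with a constant $C$ depending only on $D$ and $\rho$.
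\end{theorem}

\begin{proof}
Since $\abs{\ln r_j}=2^j\abs{\ln r_0}$, estimates~\eqref{eq:start} and~\eqref{eq:Y} give
$Y_j\le C^{j+1}2^{j^2}(N+\kappa)$. As $r_j=r_0^{2^j}$, the errors in~\eqref{eq:X} have sum at most
$C(N+\kappa)$. Hence
\[
  X_j+r_j^{1/8}\abs{\ln r_j}Y_j\le C(N+\kappa)\qquad\text{for all }j.
\]
Let $Z$ be the zero set in the statement. If $A_Q=\emptyset$, then $\Phi_Q=\ln\abs W$. We use the last
assertion of Lemma~\ref{lem:psh}(iv) for these cubes, and its lower bound on $X$ for the others. This
gives
\[
  \int_{e^\perp}\ \sum_{x\in Z\cap(x'+\R e)}\ \sum_{Q:\,A_Q=\emptyset}\chi_Q(x)\,dx'\le C(N+\kappa)
\]
on every level. For fixed $x\in Z$, the innermost sum equals one for large $j$. By Fatou's lemma,
\[
  \int_{e^\perp}\#\bigl(Z\cap(x'+\R e)\bigr)\,dx'\le C(N+\kappa).
\]
The zero set of a nonzero real analytic function is covered by countably many smooth surfaces. By the
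area formula, its area is at most the sum of these integrals over the three coordinate directions.
\end{proof}

\section{Estimates for the Level Sets of Green Potentials}\label{sec:green}

We return to $z=\sum_i\lambda_iG(\cdot,x_i)$ with $\lambda\ne0$, and to its level sets $Z_t$.

\subsection{Two Dimensions}

\begin{theorem}\label{thm:2d}
Let $d=2$. Then $\HH^1(Z_t)\le CN\,\HH^1(\partial\Om)$ for all $t\in\R$, with an absolute constant $C$.
\end{theorem}

\begin{proof}
Let $\psi$ map the unit disc conformally onto $\Om$, with $\psi(\tau_i)=x_i$. Then
\[
  z(\psi(\tau))=\frac1{2\pi}\sum_i\lambda_i\ln\Bigl\lvert\frac{1-\bar\tau_i\tau}{\tau-\tau_i}\Bigr\rvert .
\]
Along a line avoiding the singularities, the derivative of the right-hand side is a rational function
whose numerator has degree less than $4N$. Such a line therefore meets $\tilde Z=\psi^{-1}(Z_t)$ in at
most $4N$ points, unless the function equals $t$ on the whole line. The exceptional lines form a null
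set, since $\tilde Z$ has zero area. Crofton's formula gives $\HH^1(\tilde Z\cap B(\tau,r))\le4\pi Nr$ for
every disc. Thus arc length on $\tilde Z$ is a Carleson measure with norm at most $CN$. The derivative
$\psi'$ belongs to the Hardy space $H^1$, and its boundary integral equals $\HH^1(\partial\Om)$.
Carleson's embedding theorem now yields
\[
  \HH^1(Z_t)=\int_{\tilde Z}\abs{\psi'}\,d\HH^1\le CN\,\HH^1(\partial\Om).
\]
For both Hardy space results, see~\cite[Chapters~3 and~9]{Duren}.
\end{proof}

\subsection{Three Dimensions}

From now on, constants for $d=3$ depend only on $\Om$ and $\eta$. Let
$\Om^\tau=\{x\in\Om:\dist(x,\partial\Om)>\tau\}$ and
\[
  v(x)=\sum_i\frac{\lambda_i}{4\pi\abs{x-x_i}},\qquad w=z-v,\qquad
  M=\max_{\R^3\setminus\Om^{\eta/2}}\abs v>0 .
\]
By the maximum principle, $M$ is attained on $\partial\Om^{\eta/2}$. Moreover, $\abs w\le M$ in $\Om$ and
$\abs z\le2M$ in $\Om\setminus\Om^{\eta/2}$.

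\begin{lemma}\label{lem:free}
Let $V$ be the Coulomb potential of at most $2N$ charges in a fixed bounded set. Let $x$ and $x'$ be
points of this set, joined by a path of bounded length at distance at least $\eta/2$ from the charges.
For fixed $0<r\le\eta/4$,
\[
  \abs{V(x')}\le e^{CN}\sup_{B(x,r)}\abs V,\qquad\abs{\nabla V(x')}\le e^{CN}\sup_{B(x,r)}\abs{\nabla V}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:comp} does not use~\eqref{eq:w}. We apply it with zero regular part and with $A$ the set
of all indices, so that $\Phi_A=-\infty$. We take $\delta=r/4$, and $A'=\emptyset$ or $A'=\{0\}$,
respectively. Iterating~\eqref{eq:down} along the path gives $\Phi_{A'}(x')\le\Phi_{A'}^\delta(x)+CN$.
The claims follow from Proposition~\ref{prop:harm}(i) and Lemma~\ref{lem:null}.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $S=\overline{\Om^{\eta/8}}\setminus\Om^{\eta/4}$. If $f-v$ is harmonic in $\Om$, then
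$\sup_S\abs{\nabla f}\ge e^{-CN}M$.
\end{lemma}
\begin{proof}
The shell $S$ is a connected Lipschitz region. After subtracting a constant, we may therefore assume
$\sup_S\abs f\le C\sup_S\abs{\nabla f}$. Let $\omega$ be a smooth cutoff function with $\omega=1$ on
$\Om^{\eta/4}$ and support in $\Om^{\eta/8}$. Then
\[
  -\Delta(\omega f)=\sum_i\lambda_i\delta_{x_i}-2\nabla\omega\cdot\nabla f-f\Delta\omega .
\]
Convolution with the Newton kernel gives $\abs v\le C\sup_S\abs{\nabla f}$ outside $\Om$. By
Lemma~\ref{lem:free}, $M\le e^{CN}\sup_{\R^3\setminus\Om}\abs v$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $D=\Om^{\eta/64}$. Then $\HH^2(Z_t\cap D)\le CN$ for all $t\in\R$.
\end{lemma}
\begin{proof}
We verify~\eqref{eq:w} for $w-t$ with $\kappa=CN$. By Proposition~\ref{prop:harm}(i), $w$ extends
holomorphically to $D_\rho$ for $\rho=\eta/1000$, with $\abs{\nabla w}\le CM$.

For the lower bound, fix a small ball $B$ centered in the interior of a face of $\Om$, such that
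$8B\cap\Om$ is a half ball contained in $\Om\setminus\Om^{\eta/2}$. Let $x^*$ denote the reflection of $x$
in this face. The function $z$ extends oddly to $8B$. Hence $w$ extends harmonically to $8B$, with
$\abs w\le3M$ and
\[
  w(x)+w(x^*)=-V(x),\qquad V(x):=v(x)+v(x^*).
\]
The potential $V$ has at most $2N$ charges. By convexity, the reflected ones lie at distance at least
$\eta$ from $\Om$. Lemma~\ref{lem:sep} gives $\sup_S\abs{\nabla V}\ge e^{-CN}M$, and Lemma~\ref{lem:free}
transfers this bound to $B$. Consequently $\sup_B\abs{\nabla w}\ge e^{-CN}M$. We apply
Proposition~\ref{prop:harm}(ii) to the components of $\nabla w$ along a fixed chain of balls in
$\Om\cup8B$, and obtain $\sup_D\abs{\nabla w}\ge e^{-CN}M$. Theorem~\ref{thm:aux} gives the claim.
\end{proof}

\begin{lemma}\label{lem:collar}
With the same $D$, we have $\HH^2(Z_t\setminus D)\le CN$ for all $t\in\R$.
\end{lemma}

\begin{proof}
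For $c\in T=\bar\Om\setminus\Om^{\eta/4}$ and $r\le\eta/4$, let $H(c,r)=\int_{B(c,r)\cap\Om}z^2\le CM^2$.
The function $\ln H(c,r)$ is convex in $\ln r$. This is the monotonicity of the frequency in convex
domains, see~\cite{AEK} and~\cite[Lemma~3]{LMNN}. It rests on Rellich's identity, which applies because
$z$ is in $H^2$ away from the poles, and in which the boundary term has the sign of
$(x-c)\cdot n\ge0$. In particular,
\[
  H(c,\eta/8)^2\le CM^2H(c,\eta/16).
\]
By Lemma~\ref{lem:sep} with $f=z$, we have $H(c,\eta/16)\ge e^{-CN}M^2$ for some $c\in S\subset T$. The
preceding inequality propagates this bound to all of the connected set $T$ in boundedly many steps.
Convexity of $\ln H$ then gives
\begin{equation}\label{eq:doub}
  H(c,2r)\le e^{CN}H(c,r)\qquad\text{for }c\in T,\ r\le\eta/8 .
\end{equation}

For $c\in\Om$, let $d_1(c)\le d_2(c)$ be the two smallest distances from $c$ to the planes of the
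faces, and let $\ell(c)=\min(\eta,d_2(c))$. Fix $c\in\Om\setminus D$. Its nearest boundary point is
$\hat c=c+d_1n$, where $n$ is the outer normal of the nearest face, and $d_1\le\min(\ell,\eta/64)$.
Consider another face, with normal $n'\neq n$ and with plane at distance $d'\ge d_2$ from $c$. Every point
of $[c,\hat c]$ has distance at least $(1-(n\cdot n')_+)d'$ from that plane. Hence there is a constant
$\varepsilon_0\le10^{-3}$ such that, for $r=\varepsilon_0\ell(c)$, the balls of radius $16r$ centered on
$[c,\hat c]$ meet no other plane. By odd reflection, $z$ is harmonic in these balls.

Put $m^2=r^{-3}H(c,d_1+16r)$. On the concentric balls of radius $8r$ we have
$\abs z+r\abs{\nabla z}\le Cm$. Since $d_1/r\le C$, estimate~\eqref{eq:doub} gives
\[
  H(\hat c,r)\ge e^{-CN}H(\hat c,2d_1+16r)\ge e^{-CN}r^3m^2 .
\]
As $z(\hat c)=0$, this implies $\sup_{B(\hat c,r)}\abs{\nabla z}\ge e^{-CN}m/r$. Boundedly many
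applications of Proposition~\ref{prop:harm}(ii) along the segment give the same bound on $B(c,r)$. If
$Z_t$ meets $B(c,r)$, then $\abs t\le Cm$, and therefore
\[
  \int_{B(c,8r)}(z-t)^2\le Cm^2r^3\le e^{CN}\int_{B(c,4r)}(z-t)^2 .
\]
Proposition~\ref{prop:harm}(iii) yields $\HH^2(Z_t\cap B(c,r))\le CNr^2$.

By Vitali's lemma, we can cover $\Om\setminus D$ by such balls $B(c_k,r_k)$ with $B(c_k,r_k/5)$ pairwise
disjoint. Since $\ell$ is Lipschitz continuous with constant one and $\Om$ is convex,
$\sum_kr_k^2\le C\int_\Om\ell^{-1}dx$. This integral is finite, because the set where $\ell\le\tau$ has
volume at most $C\tau^2$.
\end{proof}

Together, the last two lemmas prove the following result.

\begin{theorem}\label{thm:3d}
Let $d=3$ and let~\eqref{eq:eta} hold. Then $\HH^2(Z_t)\le CN$ for all $\lambda\neq0$ and $t\in\R$, with a
constant $C$ depending only on $\Om$ and $\eta$.
\end{theorem}

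\begin{remark}
Theorem~\ref{thm:2d} places no restriction on the points. We do not know whether the constant in
Theorem~\ref{thm:3d} can be chosen independently of $\eta$.
\end{remark}

\section{Estimates for the Optimal Control Problem}\label{sec:control}

Let $\Th$ be any triangulation of $\Om$ into closed simplices of diameter at most
$h\le\operatorname{diam}\Om$. As in~\cite{BMV}, let $\Th^3$ consist of the cells on which none of
$\bar q\equiv a$, $\bar q\equiv b$ and $a<\bar q<b$ holds. We denote by $\pi_h$ the $L^2$ projection onto
cellwise constant functions.

\begin{theorem}\label{thm:control}
Let $\bar q$ solve~\eqref{eq:P}, and assume~\eqref{eq:eta} if $d=3$. Then
\begin{equation}\label{eq:main}
  \HH^{d-1}(\Gamma)\le CN,\qquad\norm{\nabla\bar q}_{L^1(\Om)}\le CN(b-a),\qquad
  \sum_{K\in\Th^3}\abs K\le CNh,
\end{equation}
and
\[
  \norm{\bar q-\pi_h\bar q}_{L^p(\Om)}\le C(b-a)(Nh)^{1/p}\qquad(1\le p<\infty).
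\]
The constant $C$ depends only on $\Om$ and, for $d=3$, on $\eta$.
\end{theorem}

\begin{proof}
If $\lambda=0$ in~\eqref{eq:opt}, then $\bar q$ is constant and there is nothing to prove. Otherwise,
$\Gamma\subset Z_{-\alpha a}\cup Z_{-\alpha b}$, and $\{\bar q=t\}\cap\Om=Z_{-\alpha t}$ for $a<t<b$. The first
two estimates follow from Theorems~\ref{thm:2d} and~\ref{thm:3d} and the coarea formula. The $L^1$
Poincar\'e inequality on convex cells~\cite{AD} gives
$\norm{\bar q-\pi_h\bar q}_{L^1(\Om)}\le h\norm{\nabla\bar q}_{L^1(\Om)}$. Together with
$\abs{\bar q-\pi_h\bar q}\le b-a$, this proves the $L^p$ estimate.

Each cell of $\Th^3$ meets $\Gamma$ or $\partial\Om$. Choose a maximal set of points $y_k\in\Gamma$ with
mutual distances at least $2h$. The balls $B(y_k,h)$ are disjoint, and the balls $B(y_k,3h)$ cover the
cells meeting $\Gamma$. Cells touching $\partial\Om$, and the balls $B(y_k,3h)$ for which
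$B(y_k,h)\not\subset\Om$, lie within distance $4h$ of $\partial\Om$. They contribute a volume of at most
$Ch$. At most $N$ of the balls $B(y_k,h)$ contain a pole. By Proposition~\ref{prop:harm}(iv), each
remaining ball contains a part of $Z_{-\alpha a}\cup Z_{-\alpha b}$ of measure at least $ch^{d-1}$, so there
are at most $CNh^{1-d}$ of them. The total volume is thus at most $C(h+Nh^d+Nh)\le CNh$.
\end{proof}

\begin{remark}
In particular, Assumption~1 of~\cite{BMV} holds with constant $CN$, and can be dropped from
\cite[Theorem~7.11]{BMV}. The other constants in that theorem still depend on the data.
\end{remark}

\section{Sharpness of the Estimates}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $d\in\{2,3\}$, $x_0\in\Om$ and $R=\dist(x_0,\partial\Om)$. There is $c>0$, depending only on $\Om$ and
$x_0$, with the following property. For all $N\ge2$, $\alpha>0$ and $a<b$, there are distinct points
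$x_i\in B(x_0,R/2)$ and targets $\xi_i$ such that
\[
  \HH^{d-1}(\Gamma)\ge cN,\qquad\norm{\nabla\bar q}_{L^1(\Om)}\ge cN(b-a).
\]
For these data and every shape regular, quasi-uniform family of meshes,
\[
  \liminf_{h\to0}\frac1h\sum_{K\in\Th^3}\abs K\ge c'N,
\]
where $c'>0$ depends in addition on the mesh constants.
\end{theorem}

\begin{proof}
Let $x_0=0$ and $m=\lfloor N/2\rfloor$. For odd $N$, we add one point with $\lambda_i=0$. We use
cylindrical coordinates $(\varrho,\theta,x^3)$, omitting $x^3$ if $d=2$. Differentiating the fundamental
solution, we find
\[
  F(x):=\Re\bigl(\partial_{y^1}+i\partial_{y^2}\bigr)^mG(x,y)\big\rvert_{y=0}
  =c_m\frac{\varrho^m\cos m\theta}{\abs x^{2m+d-2}}+F_0(x),\qquad c_m\ge\frac{(m-1)!}{4\pi}.
\]
The regular part of $G$ is harmonic in $y$ and bounded for $\abs x,\abs y\le R/2$. Hence
$\abs{F_0}\le C^mm!$ in $B(0,R/2)$.

Let $\mathcal R=\{\varepsilon\le\varrho\le2\varepsilon,\ \abs{x^3}\le\varepsilon\}$. On the section
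$\mathcal R_k=\mathcal R\cap\{\theta=k\pi/m\}$, the first term of $F$ has sign $(-1)^k$ and modulus at least
$c_m(9\varepsilon)^{-m}(3\varepsilon)^{2-d}$. We can therefore fix $\varepsilon\le R/6$, independently of $m$,
such that $(-1)^kF>0$ on $\mathcal R_k$ for all $k$.

For $k=1,\dots,2m$, let $x_k$ be the point with cylindrical coordinates $(\tau,k\pi/m,0)$. Taylor's formula
shows that
\[
  \tau^{-m}\sum_{k=1}^{2m}(-1)^kG(x,x_k)\to\frac{4m}{2^mm!}F(x)\qquad(\tau\to0),
\]
uniformly on $\mathcal R$. We fix a small $\tau$ and take $\lambda_k=(-1)^k\Lambda$ with $\Lambda$ large. Then
$\bar q=P_{[a,b]}(-z/\alpha)$ equals $a$ and $b$ alternately on the sections $\mathcal R_k$. By
Section~\ref{sec:cont}, this control is optimal for suitable targets.

Each circle in $\mathcal R$ with constant $(\varrho,x^3)$ contains at least $2m$ points of $\Gamma$, and the
variation of $\bar q$ along it is at least $2m(b-a)$. The map $x\mapsto(\varrho,x^3)$ is Lipschitz
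continuous with constant one. Integration over the circles therefore gives the first two estimates.

Finally, each point of $\Gamma$ lies in a cell of $\Th^3$. By the definition of the Hausdorff measure,
$\HH^{d-1}(\Gamma)\le C\liminf_{h\to0}h^{d-1}\#\Th^3$. Since every cell has volume at least a constant
multiple of $h^d$, the last estimate follows.
\end{proof}

\end{document}
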